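# Half of smoothness suffices for stochastic optimization with biased function measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-convex optimization when the objective is estimated from a batch of $m$ samples, with a biased error of order $1/\sqrt m$. Bhavsar and Prashanth analyzed this setting for smooth objectives. Both of their motivating examples, including Conditional Value-at-Risk (CVaR), are pointwise minima. Such functions are in general only semiconcave, meaning that their curvature is bounded from above but not from below. We determine the cost of this missing half of smoothness. We show that $\tilde O(d^2/\epsilon^6)$ samples suffice to find an $\epsilon$-stationary point of a semiconcave function on $\mathbb R^d$. Up to logarithms, this rate is optimal in high dimension even for smooth functions with unbiased measurements. Our algorithm runs in short cycles, within which the stepsize and the perturbation constant grow and the batches shrink. Varying the batch size is necessary: with a fixed batch size, the optimal rate is $\tilde\Theta(d^3/\epsilon^6)$ for semiconcave functions and $\tilde\Theta(d^2/\epsilon^6)$ for smooth ones.

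**Index terms:** Biased gradient oracle, semiconcavity, zeroth-order stochastic optimization, Gaussian smoothing, CVaR.

## I. Introduction

We consider an objective that can be evaluated only through a biased estimator, whose accuracy is controlled by a batch size. Bhavsar and Prashanth [1] motivate this problem by two examples: the optimal value of an inner optimization problem, and the CVaR of a random cost. Their non-convex bounds assume a Lipschitz gradient.

Each of these examples is a minimum of a family of functions. Taking a minimum preserves an upper bound on curvature, but it creates kinks. We therefore ask: *how many more samples are needed when only the upper bound on curvature is available?*

There is a reason to expect a loss of a factor $d$. For a smooth function, Gaussian smoothing preserves the gradient up to $\epsilon$ at perturbation constant $\eta\approx\epsilon/\sqrt d$. For a semiconcave function this can require $\eta\approx\epsilon/d$, and the cost of estimating the gradient is proportional to $1/\eta^2$.

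We show that the loss is real for fixed batch sizes and disappears otherwise. Table I summarizes the bounds.

**Table I.** Optimal sample complexity for finding an $\epsilon$-stationary point, up to logarithms, in the regime of Corollary 1.

| Objective | Fixed batch size | Varying batch size |
|---|---|---|
| Smooth | $d^2/\epsilon^6$ | $d^2/\epsilon^6$ |
| Semiconcave | $d^3/\epsilon^6$ | $d^2/\epsilon^6$ |

Our main contribution is the upper bound in the bottom right entry (Theorem 1). It rests on a property of semiconcave functions: descent that has already been achieved forces the gradient of a *more heavily smoothed* function to be large. The perturbation constant can then be increased, which makes further descent cheaper.

Our second contribution shows that every algorithm with a polynomial number of calls needs some batch of size $\tilde\Omega(d^2/\epsilon^4)$ (Theorem 2). This is $d$ times the size that suffices under smoothness, and it leads to the bottom left entry. The first row serves as a benchmark. We prove it for completeness and claim no novelty for it.

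*Related work.* The method of [1] combines the randomized stochastic gradient (RSG) algorithm [2] with Gaussian smoothing [3]. In our convention for $\epsilon$, it uses order $\epsilon^{-12}$ samples and requires smoothness. The analysis of random direct search [4] uses only the upper bound on curvature, and adapting it gives $\tilde O(d^3/\epsilon^6)$ samples. This is the best bound for our problem that we can extract from earlier work.

Zeroth-order methods for general Lipschitz functions [5], [6] guarantee Goldstein stationarity. That criterion allows gradients at nearby points to cancel, so it accepts a concave kink from which steep descent is possible. Our criterion does not.

In [7], the authors determine the function error that can be tolerated when seeking second-order stationary points of smooth functions. In [8], the authors optimize accuracy schedules for given convergence bounds under smoothness. Our separation between fixed and varying accuracy holds over all algorithms.

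We borrow multilevel estimation from [9] (see [10] for its use with risk objectives), and exponential randomization from [11]. The benchmark lower bound combines a chain in the style of [12] with a Gaussian posterior and shadow-run argument as in [13].

Section II defines the oracles. Sections III and IV state the upper and lower bounds, and Section V treats risk-sensitive reinforcement learning. Section VI contains the proofs, and Section VII concludes.

**Notation.** Norms are Euclidean, and $Z$ denotes a fresh standard Gaussian vector in $\mathbb R^d$. We write $f_\tau(x)=\mathbb E f(x+\sqrt\tau Z)$. The letters $c,C$ denote positive absolute constants. A tilde hides factors polylogarithmic in the parameters.

## II. Semiconcave objectives and biased oracles

### A. Assumptions and oracle definitions

We make two assumptions on $f:\mathbb R^d\to\mathbb R$.

**(S1)** $f$ is $L$-semiconcave, i.e., $g(x)=\frac L2\|x\|^2-f(x)$ is convex.

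**(S2)** $f$ is $B$-Lipschitz, and $f(0)-\inf f\le D$.

We call $f$ *smooth* if it also has an $L$-Lipschitz gradient. The algorithm knows $L,B,D,\sigma$ and uses the following oracle, which underlies the gradient oracles (O1) and (O2) of [1].

**(M) Measurement oracle.**
*Input:* a point $x$ and an integer batch size $m\ge1$.
*Output:* a fresh draw $\hat f(x,m)$ from a law depending only on $(x,m)$, with
$$\mathbb E|\hat f(x,m)-f(x)|\le\sigma/\sqrt m.$$

The oracle is *bounded* if its error is at most $\sigma/\sqrt m$ almost surely.

Our analysis needs more control of the gradient noise than a variance bound provides. Call a centered random vector $\zeta$ *$s$-dominated* if $\mathbb Eh(\zeta)\le\mathbb Eh(sZ)$ for every convex $h$ of at most quadratic growth. This implies $\mathbb E\|\zeta\|^2\le ds^2$, as well as $s'$-domination for all $s'\ge s$.

**(O3) Dominated gradient oracle.**
*Input:* a point $x$, perturbation constant $\eta>0$, bias level $\beta\in(0,B]$ and noise level $s>0$.
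*Output:* a vector $G$ such that $\|\mathbb EG-\nabla f_{\eta^2}(x)\|\le\beta$ and $G-\mathbb EG$ is $s$-dominated.

**Proposition 1.** Under (S2), one call to (O3) can be implemented from a bounded oracle (M) using
$$O\left(J+\frac{\sigma^2}{\eta^2\beta^2}+J^2\Big(\frac{B^2}{s^2}+\frac{\sigma^2}{\eta^2s^2}\Big)\right)$$
samples, where $J=O(\log(2B/\beta))$.

*Proof.* See Section VI-A.

### B. Illustrative applications

**Example 1.** Let $f(x)=\min_y\mathbb E H_x(y,\xi)$. If each function $x\mapsto \mathbb EH_x(y,\xi)$ has an $L$-Lipschitz gradient, then $g$ is a supremum of convex functions. Thus (S1) holds, whether or not the inner minimizer is unique.

**Example 2.** The CVaR of a cost $X_x$ at level $\alpha$ is
$$\min_v\Big\{v+\frac{1}{1-\alpha}\mathbb E(X_x-v)_+\Big\},$$
which has the same form. Section V verifies our assumptions for this objective and shows that smoothness can fail.

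### C. Performance metrics

A vector $p$ is a *supergradient* of $f$ at $x$ if
$$f(x+w)\le f(x)+\langle p,w\rangle+\tfrac L2\|w\|^2\quad\text{for all }w.\tag{1}$$
The supergradients form the nonempty compact set $Lx-\partial g(x)$. Let $S(x)$ be their **largest** norm. This is the steepest rate of descent at $x$, and it equals $\|\nabla f(x)\|$ wherever $f$ is differentiable.

**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $S(x)\le\epsilon$. An algorithm *succeeds* if it returns such a point.

**Definition 2.** The *sample complexity* of an algorithm is the sum of the batch sizes in its calls to (M). A *fixed-batch* algorithm uses one batch size, chosen in advance, in all its calls. Algorithms may be randomized and adaptive, and their budgets must hold for every sequence of answers.

We express all bounds in terms of
$$N_0=\frac{dLD}{\epsilon^2},\qquad m_0=\frac{d\sigma^2L^2}{\epsilon^4},\qquad\text{so that}\qquad N_0m_0=\frac{d^2\sigma^2L^3D}{\epsilon^6}.$$

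## III. Stochastic semiconcave optimization

Set $\lambda=\epsilon/2300$, $K=\lceil\log_2(4d)\rceil$ and $T=\lceil LD/\lambda^2\rceil$. Define
$$\beta=\frac{\lambda}{\sqrt K},\qquad \nu=\frac{\beta^2}{Ld},\qquad r=\frac{4K\nu}{L}=\frac{4\lambda^2}{L^2d},$$
and, for $0\le k\le K$,
$$\gamma_k=\frac{2^{k-K}}L,\qquad \eta_k=\sqrt{\nu\gamma_k},\qquad s_k=\sqrt{\nu/\gamma_k}.$$

> **Algorithm 1: RSG with doubling cycles (RSG-DC)**
>
> Set $x=0$ and repeat the following cycle $T$ times.
> 1. Draw an exponential variable $E$ with mean $r$, and set $y_0=x+\sqrt E\,Z$.
> 2. For $k=0,\dots,K-1$, call (O3) with $(y_k,\eta_k,\beta,s_k)$ to obtain $G_k$, and set $y_{k+1}=y_k-\gamma_kG_k$.
> 3. Replace $x$ by $y_K+\eta_KZ$.
>
> **Return** the point $y_0$ of a uniformly chosen cycle.

**Theorem 1 (RSG-DC).** Assume (S1) and (S2), and let $0<\epsilon\le\min\{B,\sqrt{LD}\}$.

**(i)** With a bounded oracle (M), RSG-DC returns a point $y$ with $\mathbb ES(y)\le\epsilon$. Its sample complexity is
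$$O\Big(N_0\big(K^3m_0+KB^2/\epsilon^2\big)\log^2(KB/\epsilon)\Big).$$

**(ii)** With any oracle (M) and any $\delta\in(0,1/2]$, repeated runs of RSG-DC followed by a test succeed with probability at least $1-\delta$. The sample complexity is
$$\tilde O\left(\frac{d^2\sigma^2L^3D}{\epsilon^6}+\frac{dB^2LD}{\epsilon^4}\right).$$

*Proof.* See Section VI-B.

**Remark 1.** The first term dominates when $\epsilon\le\sqrt d\,\sigma L/B$. Since $S\le B$, taking $\delta=\epsilon^2/(2B^2)$ gives $\mathbb ES(y)^2\le2\epsilon^2$, which is the mean-square criterion of [1].

For comparison, we record what standard methods achieve.

**Proposition 2 (Fixed-batch baselines).** Under the assumptions of Theorem 1, there are fixed-batch algorithms that succeed with probability at least $1/2$ using $\tilde O(N_0)$ calls. The batch size is $O(1+dm_0)$ in general, and $O(1+m_0)$ if $f$ is smooth.

*Proof.* See Section VI-C.

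## IV. Lower bounds

We first show that no algorithm with few calls can avoid the larger batch size in Proposition 2.

**Theorem 2 (Large batches are necessary).** Suppose $LD\ge8\epsilon^2$, $B\ge4\epsilon$ and $d\ge4\log(16N)$. Consider an algorithm that makes at most $N$ calls, each with batch size at most
$$\frac{d\,m_0}{25\log^2(16N)}.$$
There are a function satisfying (S1)–(S2) and a bounded oracle (M) on which it succeeds with probability at most $1/4$.

*Proof.* See Section VI-D.

We need the smooth benchmark in a form that controls calls and samples together.

**Proposition 3 (Smooth benchmark).** Suppose $C\epsilon^2\le LD\le B^2$ and $d\ge C(LD/\epsilon^2)\log(NLD/\epsilon^2)$. Consider an algorithm that makes at most $N$ calls, with batch sizes satisfying
$$\sum_{i\ge1}\min\{m_i,m_0\}\le cN_0m_0.$$
There is a smooth function satisfying (S2) on which it succeeds with probability less than $1/2$, even when the measurement errors are independent $\mathcal N(0,\sigma^2/m)$ variables.

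*Proof.* See Section VI-E.

**Corollary 1.** Let $\Xi=\log(dN_0m_0)$, and suppose that
$$C\epsilon^2\le LD\le B^2\le\epsilon^2m_0,\qquad d\ge C\,\Xi\,LD/\epsilon^2.$$
For success probability $1/2$, the optimal sample complexity under (S1)–(S2) is $\tilde\Theta(N_0m_0)$. Among fixed-batch algorithms it is $\tilde\Theta(dN_0m_0)$. For smooth functions it is $\tilde\Theta(N_0m_0)$ in both cases.

*Proof.* The upper bounds follow from Theorem 1 and Proposition 2. For the lower bounds we may assume $N\le dN_0m_0$, since each call costs at least one sample. Proposition 3 then forces at least $cN_0m_0$ samples and at least $cN_0$ calls. In the semiconcave case, Theorem 2 forces a fixed batch size to be at least $cdm_0/\Xi^2$. ∎

**Remark 2.** The error rate $m^{-1/2}$ of [1] is a borderline case. Suppose the error is $\sigma m^{-\vartheta}$ with $0<\vartheta<1/2$, and fix all parameters except $d$. The proof of Proposition 2 gives $\tilde O(d^{1+1/(2\vartheta)})$ samples for smooth functions. The proof of Theorem 2 gives $\tilde\Omega(d^{1/\vartheta})$ for semiconcave functions, which is polynomially larger.

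## V. Application: risk-sensitive reinforcement learning

Let $P_x$ be the law of the total cost under a policy with parameter $x$, scaled to lie in $[0,1]$. The objective is $f(x)=\rho(P_x)$. As in [1], it is measured by applying $\rho$ to the empirical law of $m$ episodes.

**Proposition 4.** Suppose each function $x\mapsto P_x((t,1])$ has a gradient that is bounded by $B_0$ and is $L_0$-Lipschitz. Suppose $\rho$ is concave under mixtures and $c_\rho$-Lipschitz in the Wasserstein distance $W_1$. Then (S1), (S2) and (M) hold with
$$L=c_\rho L_0,\qquad B=c_\rho B_0,\qquad D=c_\rho,\qquad \sigma=c_\rho/2.$$

*Proof.* The distance $W_1$ is the $L^1$ distance between distribution functions. This gives the values of $B$ and $D$. It also gives $\sigma$, because the empirical distribution function has pointwise variance at most $1/(4m)$.

The equal mixture of $P_{x+w}$ and $P_{x-w}$ is within $L_0\|w\|^2/2$ of $P_x$. By concavity of $\rho$,
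$$f(x+w)+f(x-w)-2f(x)\le c_\rho L_0\|w\|^2.$$
Hence the continuous function $g$ is midpoint convex, and therefore convex. ∎

For CVaR we have
$$f(x)=\int_0^1\min\Big\{1,\frac{P_x((t,1])}{1-\alpha}\Big\}\,dt.\tag{2}$$
Proposition 4 therefore applies with $c_\rho=1/(1-\alpha)$, and Theorem 1 holds without any assumption on the density of the cost.

Smoothness can fail even with a single decision. Let the cost be uniform on $[2/3,1]$ with probability $p(x)=1/(1+e^{-x})$, and uniform on $[0,1/3]$ otherwise. The middle third of (2) contributes $\frac13\min\{1,p(x)/(1-\alpha)\}$, which has a concave kink. The rest of (2) is semiconcave and cannot cancel this kink. Thus the conditions given in Section V of [1], namely a smooth policy and a cost distribution that is Lipschitz in $x$, do not by themselves ensure a Lipschitz gradient.

## VI. Convergence proofs

For the upper bounds, it is enough to treat a bounded oracle. Indeed, suppose an algorithm makes $N$ calls. Replace each call by the median of $\lceil8\log(3N/\delta)\rceil$ repetitions. By Markov's and Hoeffding's inequalities, all medians have error at most $4\sigma/\sqrt m$, except with probability $\delta/3$. Outside this event, the run agrees with one that uses the medians projected onto $f(x)\pm4\sigma/\sqrt m$. The projected medians form a bounded oracle with parameter $4\sigma$.

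We also use two standard facts. First, the difference quotient
$$Q(Z)=\frac{f(x+\eta Z)-f(x-\eta Z)}{2\eta}$$
satisfies $\mathbb E[ZQ(Z)]=\nabla f_{\eta^2}(x)$. Second, Cauchy–Schwarz in each direction gives, for every scalar random variable $\xi$,
$$\|\mathbb E[\xi Z]\|\le(\mathbb E\xi^2)^{1/2}.\tag{3}$$

### A. Proof of Proposition 1

**Lemma 1.** (a) If $|\xi|\le b$, then $\xi Z-\mathbb E[\xi Z]$ is $2b$-dominated, however $\xi$ depends on $Z$.

(b) Suppose each $\zeta_i$ is $t_i$-dominated conditionally on its predecessors, with $t_i$ deterministic. Then $\sum_i\zeta_i$ is $(\sum_it_i^2)^{1/2}$-dominated.

*Proof.* (a) Let $X=\xi Z$, let $X'$ be an independent copy, and let $\varsigma$ be an independent uniform sign. For convex $h$,
$$\mathbb Eh(X-\mathbb EX)\le\mathbb Eh(X-X')=\mathbb Eh(\varsigma(X-X'))\le\mathbb Eh(2\varsigma\xi Z).$$
The function $t\mapsto h(tZ)+h(-tZ)$ is even and convex, so the last expectation is at most $\mathbb Eh(2bZ)$.

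(b) Replace the last summand by an independent Gaussian and average over it. The resulting function of the remaining sum is convex, so the step can be repeated. ∎

*Proof of Proposition 1.* Set $\Lambda=2B\sqrt{\log(4B/\beta)}$, $J=\lceil\log_2(2\Lambda/\beta)\rceil$ and $b_j=2^{-j}\Lambda$. Then $\beta/4<b_J\le\beta/2$. For $1\le j\le J$, let
$$m_j=\lceil\sigma^2/(\eta b_j)^2\rceil,\qquad n_j=\lceil36Jb_j^2/s^2\rceil.$$
Let $Q_j(Z)$ be the difference quotient measured with batch size $m_j$ and clipped to $[-\Lambda,\Lambda]$. Put $Q_0=0$. Using independent directions and fresh measurements, return
$$G=\sum_{j=1}^J\frac1{n_j}\sum_{i=1}^{n_j}Z_{ji}\big(Q_j(Z_{ji})-Q_{j-1}(Z_{ji})\big).$$

Each $Q_j$, including $Q_0$, is within $b_j$ of the clipped value of $Q$. Hence $|Q_j-Q_{j-1}|\le3b_j$. Since $\sum_j36b_j^2/n_j\le s^2$, Lemma 1 shows that $G-\mathbb EG$ is $s$-dominated.

The expectations telescope, so $\mathbb EG=\mathbb E[ZQ_J(Z)]$. The function $Q$ is odd and $B$-Lipschitz. Gaussian concentration gives $\mathbb P(|Q|>t)\le2e^{-t^2/(2B^2)}$, and therefore
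$$\mathbb E(|Q|-\Lambda)_+^2\le4B^2e^{-\Lambda^2/(2B^2)}=\beta^2/4.$$
By (3), the bias is at most $b_J+\beta/2\le\beta$.

The number of samples is at most
$$4\sum_{j=1}^J\Big(1+\frac{36Jb_j^2}{s^2}\Big)\Big(1+\frac{\sigma^2}{\eta^2b_j^2}\Big).$$
Expanding this and using $\Lambda^2=O(JB^2)$ gives the claim. ∎

### B. Proof of Theorem 1

Define the Jensen gap
$$\psi_\tau(x)=\mathbb Eg(x+\sqrt\tau Z)-g(x)=f(x)+\tfrac12Ld\tau-f_\tau(x)\ge0.$$
The first lemma shows that this gap controls the error made by smoothing the gradient.

**Lemma 2.** Every supergradient $p$ at $x$ satisfies $\|p-\nabla f_\tau(x)\|\le3\psi_{2\tau}(x)/\sqrt\tau$.

*Proof.* The function
$$h(w)=f(x)+\langle p,w\rangle+\tfrac L2\|w\|^2-f(x+w)\tag{4}$$
is convex and nonnegative. It satisfies $\mathbb Eh(\sqrt\tau Z)=\psi_\tau(x)$ and $\nabla h_\tau(0)=p-\nabla f_\tau(x)$. For a unit vector $u$, convexity gives
$$\sqrt\tau\,\langle\nabla h_\tau(0),u\rangle\le h_\tau(\sqrt\tau u)-h_\tau(0)\le\mathbb Eh(\sqrt\tau(Z+u)).$$
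The density of $\mathcal N(u,I)$ is at most $\sqrt{2e}<3$ times that of $\mathcal N(0,I+uu^\top)$. Increasing the covariance from $I+uu^\top$ to $2I$ cannot decrease the expectation of a convex function. The right side is therefore at most $3\psi_{2\tau}(x)$. ∎

The second lemma shows that step 1 of the algorithm makes the expected gap at most linear in $\tau$.

**Lemma 3.** Let $y_0=x+\sqrt E\,Z$ and $\Gamma=\mathbb E\psi_E(x)$. Then
$$\mathbb Ef(y_0)=f(x)+\frac{2\lambda^2}L-\Gamma,\qquad \mathbb E\psi_\tau(y_0)\le\frac{2\tau\Gamma}r\quad(0\le\tau\le r).$$

*Proof.* The identity follows from the definition of $\psi$ and from $Ldr/2=2\lambda^2/L$. Next,
$$\mathbb E\psi_\tau(y_0)=\mathbb E\psi_{E+\tau}(x)-\mathbb E\psi_E(x).$$
The density of $E+\tau$ is at most $e^{\tau/r}$ times that of $E$. Since $\psi\ge0$, the difference is at most $(e^{\tau/r}-1)\Gamma\le2\tau\Gamma/r$. ∎

We now prove a bound for one cycle, and then sum it to obtain the theorem.

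**Proposition 5.** Consider a cycle that starts at a fixed point $x$ and ends at $x^+$. Let $a^2=\mathbb E\|\nabla f_{\eta_0^2}(y_0)\|^2$, with $a\ge0$. Then
$$\mathbb Ef(x^+)\le f(x)-\frac\Gamma2-\frac{a^2}{64L}+\frac{4\lambda^2}L.$$

*Proof.* Write $F_k=f_{\eta_k^2}$. This function is differentiable and $L$-semiconcave. Let $\mu_k$ be the conditional mean of $G_k$ given the past, and define
$$a_k=\big(\mathbb E\|\nabla F_k(y_k)\|^2\big)^{1/2},\qquad w_k=\big(\mathbb E\|\mu_k\|^2\big)^{1/2},\qquad \ell_k=\sum_{j<k}\gamma_jw_j.$$
Thus $a_0=a$. The bias bound in (O3) gives
$$w_k\ge a_k-\beta,\qquad \mathbb E\langle\nabla F_k(y_k),\mu_k\rangle\ge\tfrac12(a_k^2+w_k^2-\beta^2).$$
We measure progress by
$$\phi_k=\mathbb Ef(y_0)-\mathbb EF_k(y_k)+\tfrac32\beta^2\gamma_k,$$
and we set $\Phi_k=\phi_k+\frac L2\ell_k^2$ and $q_k=a_k+L\ell_k$. Since $F_0\le f+\beta^2\gamma_0/2$, we have $\Phi_0=\phi_0\ge0$.

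*Step 1: a large gradient produces descent.* Apply (1) to $F_k$ along the update. The noise contributes at most $\frac L2\gamma_k^2ds_k^2=\beta^2\gamma_k/2$. Moreover, $\eta_{k+1}^2-\eta_k^2=\nu\gamma_k$, so $F_{k+1}\le F_k+\beta^2\gamma_k/2$. Together with the bias, the losses total $\frac32\beta^2\gamma_k=\frac32\beta^2(\gamma_{k+1}-\gamma_k)$. Hence
$$\phi_{k+1}-\phi_k\ge\tfrac{\gamma_k}2(a_k^2+w_k^2)-\tfrac L2\gamma_k^2w_k^2.\tag{5}$$
Using $a_k^2+w_k^2\ge2a_kw_k$, we obtain
$$\Phi_{k+1}\ge\Phi_k+q_k(\ell_{k+1}-\ell_k).\tag{6}$$

*Step 2: past descent forces a large gradient.* Split the displacement into drift and noise:
$$A_k=\sum_{j<k}\gamma_j\mu_j,\qquad M_k=\sum_{j<k}\gamma_j(G_j-\mu_j).$$
Then $y_k+A_k=y_0-M_k$, and $\mathbb E\|A_k\|^2\le\ell_k^2$ by Minkowski's inequality. By (1) and Cauchy–Schwarz,
$$\mathbb EF_k(y_0-M_k)\le\mathbb EF_k(y_k)+a_k\ell_k+\tfrac L2\ell_k^2.$$

We next bound the left side from below. Since $\sum_{j<k}\gamma_j^2s_j^2\le\nu\gamma_k$, Lemma 1 shows that $W=-M_k+\eta_kZ$ is $\sqrt{2\nu\gamma_k}$-dominated given $y_0$. Write $f=\frac L2\|\cdot\|^2-g$. Apply Jensen's inequality to the quadratic term and domination to $g$. This yields
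$$\mathbb EF_k(y_0-M_k)=\mathbb Ef(y_0+W)\ge\mathbb Ef(y_0)-\mathbb E\psi_{2\nu\gamma_k}(y_0).$$
As $2\nu\gamma_k\le r$, Lemma 3 bounds the last expectation by $L\Gamma\gamma_k/K$. Combining the upper and lower bounds gives
$$\Phi_k\le q_k\ell_k+\theta\gamma_k,\qquad\text{where }\ \theta=\frac{\frac32\lambda^2+L\Gamma}{K}.\tag{7}$$

*Step 3: the gradient survives all the doublings.* Suppose $a^2>32K\theta$. Since $K\ge2$, this implies $\beta\le a/8$. We claim that, for $1\le k\le K$,
$$\ell_k\ge\frac{a\gamma_k}4,\qquad \Phi_k\ge\Big(a-\frac{4(k-1)\theta}a\Big)\ell_k.\tag{8}$$
For $k=1$, this follows from $\ell_1\ge\gamma_0(a-\beta)$ and (6). If (8) holds for some $k<K$, then (7) gives
$$q_k\ge a-\frac{4k\theta}a\ge\frac{7a}8.$$
The first of these inequalities, combined with (6), proves the second part of (8) for $k+1$. The first part follows from $L\gamma_k\le1$ and
$$\ell_{k+1}\ge\ell_k+\gamma_k(q_k-L\ell_k-\beta)\ge\tfrac34a\gamma_k\ge\tfrac14a\gamma_{k+1}.$$

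*Step 4: the total descent.* We have $L\gamma_k\le1/2$ for $k<K$, and $\sum_{k<K}\gamma_k\le1/L$. By (5) and Cauchy–Schwarz,
$$\phi_K\ge\frac14\sum_{k<K}\gamma_kw_k^2\ge\frac L4\ell_K^2.$$
If $a^2>32K\theta$, then (8) gives $\phi_K\ge a^2/(64L)$. Otherwise we still have $\phi_K\ge0$. In both cases,
$$\phi_K\ge\frac{a^2-32K\theta}{64L}=\frac{a^2}{64L}-\frac{3\lambda^2}{4L}-\frac\Gamma2.$$
Finally,
$$\mathbb Ef(x^+)=\mathbb EF_K(y_K)=\mathbb Ef(y_0)-\phi_K+\frac{3\beta^2}{2L}.$$
The claim follows from Lemma 3 and $\beta^2\le\lambda^2/2$. ∎

*Proof of Theorem 1(i).* Apply Proposition 5 conditionally to each cycle and sum. Since $D/T\le\lambda^2/L$, the quantities $\Gamma$ and $a$ of the randomly chosen cycle satisfy
$$\mathbb E\Gamma\le10\lambda^2/L,\qquad \mathbb Ea\le\sqrt{320}\,\lambda\le18\lambda.$$
Let $\eta_*=\lambda/(Ld)$. Then $\eta_0\le\eta_*$, $2\eta_*^2\le r$ and $\eta_*\mathbb E\Gamma/r\le5\lambda/2$. Lemmas 2 and 3 show that the output $y$ satisfies
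$$\mathbb ES(y)\le18\lambda+\frac{12\eta_0\,\mathbb E\Gamma}r\le48\lambda,\qquad \frac{\mathbb E\psi_{\eta_*^2}(y)}{\eta_*}\le5\lambda.\tag{9}$$

For the cost, note that $\eta_ks_k=\nu$, $s_k^2\le8\beta^2$ and $\sum_{k<K}s_k^{-2}\le Kd/\lambda^2$. By Proposition 1, one cycle uses
$$O\Big(J^2K\frac{\sigma^2}{\nu^2}+J^2K\frac{dB^2}{\lambda^2}\Big)$$
samples. Substituting $\nu=\lambda^2/(KLd)$ and multiplying by $T$ completes the proof. ∎

*Proof of Theorem 1(ii).* Call $y$ *good* if $S(y)+\psi_{\eta_*^2}(y)/\eta_*\le106\lambda$. By (9), each run returns a good point with probability at least $1/2$. Perform $R=\lceil\log_2(3/\delta)\rceil$ independent runs.

To test a candidate $y$, measure
$$V=\frac{f(y)-f(y+\eta_*Z)}{\eta_*}$$
with batch size $\lceil4\sigma^2/(\eta_*\lambda)^2\rceil=O(1+dm_0)$. The measured value $\hat V$ is within $\lambda$ of $V$. Take a supergradient $p$ at $y$ of norm $S(y)$, and define $h$ by (4) at $y$. Then
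$$V=-\langle p,Z\rangle-\frac{\lambda\|Z\|^2}{2d}+\frac{h(\eta_*Z)}{\eta_*}.$$

If $y$ is good, then $\mathbb E\hat V_+\le107\lambda$, so $\mathbb P(\hat V>1100\lambda)\le0.1$.

Now suppose $S(y)>\epsilon=2300\lambda$. With probability at least $0.3-0.1=0.2$, we have both $-\langle p,Z\rangle\ge\|p\|/2$ and $\|Z\|^2\le10d$. On this event $\hat V>1100\lambda$, because $h\ge0$.

Repeat the measurement $\lceil200\log(3R/\delta)\rceil$ times with fresh directions. Accept $y$ if the fraction of values above $1100\lambda$ is at most $0.15$, and return an accepted candidate if there is one. By Hoeffding's inequality, except with probability $\delta/3$, all good candidates are accepted and all candidates with $S>\epsilon$ are rejected. The absence of a good candidate and the failure of the median reduction each have probability at most $\delta/3$. The tests cost $\tilde O(1+dm_0)$ samples, which is within the stated bound. ∎

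### C. Proof of Proposition 2

Take $\lambda=c\epsilon$ and batch size $\lceil\sigma^2/(\eta\lambda)^2\rceil$, so that every measurement error is at most $\eta\lambda$.

In the general case, take $\eta=\lambda/(Ld)$. Move to whichever of $x\pm\eta Z$ has the smaller measurement. By (1),
$$\mathbb Ef(x^+)\le f(x)-\sqrt{2/\pi}\,\eta S(x)+\tfrac52\eta\lambda.$$

In the smooth case, take $\eta=\lambda/(L\sqrt d)$, and let $G$ be $Z$ times the measured difference quotient. By (3) and smoothness, $\|\mathbb EG-\nabla f(x)\|\le2\lambda$. For a centered Lipschitz function $Q$ of a standard Gaussian vector, Pisier's inequality [14] gives $\mathbb EQ^4\le C\,\mathbb E\|\nabla Q\|^4$. Here $\|\nabla Q\|\le\|\nabla f(x)\|+L\eta\|Z\|$, so Cauchy–Schwarz yields
$$\mathbb E\|G\|^2\le C_1d\big(\|\nabla f(x)\|^2+\lambda^2\big)$$
for an absolute constant $C_1$. With $\gamma=1/(2C_1Ld)$, inequality (1) gives
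$$\mathbb Ef(x-\gamma G)\le f(x)-\tfrac\gamma4\|\nabla f(x)\|^2+3\gamma\lambda^2.$$

In either case, a uniformly chosen iterate among $O(dLD/\lambda^2)$ steps has $\mathbb ES\le C\lambda$. Markov's inequality and the median reduction finish the proof. ∎

### D. Proof of Theorem 2

Let $r_0=2\epsilon/L$ and $t=\log(16N)$. Let $\Pi$ be a homogeneous Poisson process on $\mathbb R^d$ with one expected point in each ball of radius $r_0$. Define
$$f(x)=\tfrac L2\min\{\operatorname{dist}(x,\Pi),\,2r_0\}^2.$$
This is a minimum of $L$-semiconcave functions. It is $4\epsilon$-Lipschitz and takes values in $[0,8\epsilon^2/L]$, so it satisfies (S1)–(S2). The oracle returns the point of the interval $f(x)\pm\sigma/\sqrt m$ that is closest to $Lr_0^2/2$.

Call $x$ *typical* if $|\operatorname{dist}(x,\Pi)-r_0|\le r_0t/d$. A fixed point is atypical with probability at most
$$(1-t/d)^d+\exp\big(-(1+t/d)^d\big)\le2e^{-t}.$$
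At a typical point, $t\le d/4$ gives
$$|f(x)-Lr_0^2/2|\le\frac{5t\epsilon^2}{Ld}\le\frac\sigma{\sqrt m}$$
for every permitted batch size. The oracle therefore answers exactly $Lr_0^2/2$. Moreover, if $z$ is a nearest point of $\Pi$, then $L(x-z)$ is a supergradient. Hence $S(x)\ge\frac34Lr_0>\epsilon$.

Fix the algorithm's random seed, and run it with every answer equal to $Lr_0^2/2$. Its queries and output are at most $N+1$ points that do not depend on $\Pi$. They are all typical with probability at least $1-2(N+1)e^{-t}\ge3/4$. In that event the actual run is identical, and it fails. Averaging over the seed and then fixing a realization of $\Pi$ proves the theorem. ∎

### E. Proof of Proposition 3

The notation in this subsection is local. In any dimension, write $[y]=\sqrt{1+\|y\|^2}$ and $\pi(y)=\nabla[y]=y/[y]$.

**Lemma 4.** Let $u$ be a unit vector, $v(y)=\langle u,\pi(y)\rangle$ and $k\ge1$. If $v(y)\le1/2$, then $\|\frac12\pi(y)-k\nabla v(y)\|\ge1/8$.

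*Proof.* Let $q=1/[y]$ and $G=\frac12\pi-k\nabla v$. Since $\nabla v=q(u-v\pi)$,
$$-\langle G,u\rangle=kq(1-v^2)-\tfrac v2,\qquad \langle G,\pi\rangle=\tfrac12(1-q^2)-kq^3v.$$
If $kq\ge1/2$, the first expression is at least $1/8$. Otherwise $q<1/2$, and the second is at least $5/16$. ∎

*The hard function.* Let $T$ be an integer of order $LD/\epsilon^2$, specified below. Put $b=\lfloor d/(2T)\rfloor$ and $n=d-Tb\ge d/2$. Write $x=(y,x_1,\dots,x_T)$ with $y\in\mathbb R^n$ and $x_j\in\mathbb R^b$.

Draw independent vectors $u_j\sim\mathcal N(0,I_n/n)$ and uniform unit vectors $e_j\in\mathbb R^b$. Set
$$v_j=\langle u_j,\pi(y)\rangle,\qquad z_j=\langle e_j,\pi(x_j)\rangle.$$
Let $\mathcal G$ be the event that $\|u_j\|\in[1/2,2]$ for all $j$. The condition on $d$ gives $\mathbb P(\mathcal G)\ge7/8$.

Fix $C^\infty$ functions with values in $[0,1]$ as follows.

- $\kappa$ is nondecreasing, equals $0$ up to $1/8$, and equals $1$ from $1/4$ on.
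- $\omega$ equals $1$ on $[-1/4,1/4]$ and vanishes outside $(-3/8,3/8)$.
- $\chi$ is nonincreasing, satisfies $\chi(0)=1$, and vanishes from $1/100$ on.

Define
$$H(z,v)=\omega(z)\big(2(v+2)+\kappa(v)(1+z)\big),\qquad \Theta_j=\chi\Big(\sum_{i<j}(\tfrac12-z_i)_+^2\Big).$$
Note that $H\ge0$ on $[-1,1]\times[-2,2]$. Choose a nondecreasing $C^\infty$ function $A$ that vanishes on $[-1/8,1/8]$ and satisfies $A'(z)\ge1+|\partial_zH(z,v)|$ whenever $1/4\le|z|\le1$ and $|v|\le2$. Set
$$\bar f(x)=\tfrac12[y]+\tfrac12\sum_j[x_j]-U,\qquad U=\sum_j\big(A(z_j)+\Theta_jH(z_j,v_j)\big).$$

*Regularity on $\mathcal G$.* The term $\Theta_jH(z_j,v_j)$ is supported where $|z_j|\le3/8$ and $z_i\ge2/5$ for all $i<j$. These closed sets are disjoint, so locally at most one such term is present. On its support, the argument of $\chi$ has gradient norm at most $1/5$. That argument is a sum over separate blocks, so its gradient has an absolute Lipschitz constant. All remaining terms also act on separate blocks. Finally, the first two derivatives of $\pi$ are bounded independently of the dimension.

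Consequently, for an absolute constant $C_0$, the gradient of $\bar f$ is $C_0$-Lipschitz, $\|\nabla\bar f\|\le C_0\sqrt T$, and $\bar f(0)-\inf\bar f\le C_0T$. Take
$$T=\Big\lfloor \frac{LD}{81C_0^2\epsilon^2}\Big\rfloor,\qquad t=\frac{9C_0\epsilon}L,\qquad f(x)=9\epsilon t\,\bar f(x/t).$$
Then $f$ is smooth and satisfies (S2). In the units of $\bar f$, the noise parameter is $\bar\sigma=\sigma/(9\epsilon t)$, so $\bar\sigma^2$ is a constant multiple of $m_0/d$.

*Success on $\mathcal G$ requires $z_T\ge1/2$.* Otherwise, let $j$ be the first index with $z_j<1/2$. Then $\Theta_j=1$. Every $\Theta_i$ is nondecreasing in $z_j$, so
$$\partial_{z_j}U\ge A'(z_j)+\partial_zH(z_j,v_j).$$
If $|z_j|>1/4$ or $v_j\ge1/4$, this is at least $1$, and Lemma 4 applies to the block $x_j$. In the remaining case, only the $j$th gated term is present and $\partial_vH\ge2$. Lemma 4 then applies to the block $y$, with $u=u_j/\|u_j\|$. Either way $\|\nabla\bar f\|\ge1/8$, which means $\|\nabla f\|>\epsilon$.

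*The shadow run.* Fix the algorithm's seed, and run it through stages $j=1,\dots,T$. In stage $j$, answer each query as if $U$ were
$$\sum_{i<j}\big(A(z_i)+\Theta_iH(z_i,v_i)\big)+2\Theta_j(v_j+2),$$
with the same Gaussian noise as in the actual run.

Condition on the past answers and on $(u_i,e_i)_{i<j}$. Each new answer is a linear observation of $u_j$, along a known vector $a$ with $\|a\|\le2$, with noise variance $\bar\sigma^2/m$. Hence $u_j$ has a Gaussian posterior with some mean $\hat u_j$ and covariance $\Sigma\preceq I/n$. The vectors $e_j,\dots,e_T$, and the later $u_i$, retain their prior law. End the stage as soon as $\|\hat u_j\|>1/16$, and freeze $\hat u_j$ at that value. Stop the shadow run if stage $T$ ends.

One call increases $\sum_j\|\hat u_j\|^2$, in conditional expectation, by
$$\frac{\|\Sigma a\|^2}{a^\top\Sigma a+\bar\sigma^2/m}\le\min\Big\{\frac1n,\frac{4m}{n^2\bar\sigma^2}\Big\}\le\frac{C\min\{m,m_0\}}{d\,m_0}.$$
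Completing all stages requires this sum to exceed $T/256$. If the constant $c$ in the budget is small enough, Markov's inequality bounds the probability of completion by $1/8$.

Consider a query or output made in stage $j$. Except with conditional probability $2Te^{-b/128}+e^{-n/512}$, it satisfies
$$v_j\le1/8,\qquad |z_i|\le1/8\quad\text{for all }i\ge j.$$
At such a point the shadow answer equals the actual answer, and $z_T<1/2$. By the condition on $d$, the exceptional probabilities sum to at most $1/8$ over the $N+1$ points.

Therefore $\mathbb P(\text{success}\cap\mathcal G)\le1/4$. Some instance in $\mathcal G$ thus has success probability at most $2/7<1/2$. ∎

## VII. Conclusions

Objectives defined by an inner minimization, such as CVaR, satisfy only half of the usual smoothness assumption. We showed that, in high dimension, losing the other half changes the optimal sample complexity by at most logarithmic factors. With a fixed batch size, it costs a factor of the dimension.

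Two questions remain open. We do not know whether any of the logarithmic factors in Theorem 1 is necessary. We also do not know whether the optimal sample complexity can be attained with $\tilde O(N_0)$ measurement calls, since RSG-DC uses $\tilde O(N_0B^2/\epsilon^2)$.
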